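\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{prop}[theo]{{\sc Proposition}}
\newtheorem{claim}[theo]{{\sc Claim}}
\theoremstyle{remark}
\newtheorem{remark}[theo]{{\sc Remark}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Large deviations for level statistics on Fock space]
{Large deviations for level statistics on Fock space in the tenfold way}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A random matrix from one of the ten symmetry classes of mesoscopic
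physics defines a quadratic Hamiltonian on fermionic Fock space, whose
number $N$ of distinct levels is exponential in the matrix size. For
the Gaussian ensembles, with fixed index in the chiral classes, we
prove large deviation principles for the empirical point process and
the spacing distribution of these $N$ levels, after unfolding. The
speed is $\log N$. The rate function for the point process is finite
precisely on an explicit family of mixed Poisson cluster processes,
where it is an integer, a minimal codimension computed from the root
system. Consequently, Poisson statistics fail with probability
$N^{-1+o(1)}$, whereas level repulsion is less likely than any power of
$1/N$. Unlike the rate function for the eigenvalue distribution of the
matrix, this rate function determines the symmetry class, apart from
one pair of ensembles whose spectra have the same law.
\end{abstract}

\maketitle

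Dyson's threefold way \cite{Dyson} classifies Hamiltonians that act
directly on the state space of a quantum system. The tenfold way of
Altland and Zirnbauer \cite{AZ}, in the form established by Heinzner,
Huckleberry and Zirnbauer \cite{HHZ}, has a different starting point.
The state space is a fermionic Fock space, the Hamiltonian is quadratic
in the creation and annihilation operators, and the matrix being
classified is its array of coefficients. Each random matrix of the
tenfold way thus has two spectra: its own eigenvalues
$\lambda_1,\dots,\lambda_p$, and the exponentially many levels of the
operator that it defines on Fock space.

Eichelsbacher and Stolz \cite{ES}, extending the theorem of Ben Arous
and Guionnet \cite{BAG}, proved a large deviation principle for the
first spectrum in all ten classes. Their rate function retains only
part of the classification. As they observe, the exponent $\alpha$
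which governs the repulsion from the origin drops out in the
superconductor classes. Up to scaling, for instance, B, D and C share
one rate function. In this paper we ask what the large deviations of
the second spectrum are, and how much of the classification they
retain.

The typical behaviour of the second spectrum suggests that nothing is
retained. Cunden, Maltsev and Mezzadri \cite{CMM} proved for a wide
class of quadratic Hamiltonians that the level density is
asymptotically Gaussian. They found numerically that the spacings are
those of a Poisson process, as Berry and Tabor \cite{BT} predict for
integrable systems. The spectral form factor of such models has been
studied in \cite{LVG}, \cite{WJS} and recently in \cite{MMF}. In the
simplest case the levels are the sums $\sum_j\pm\lambda_j/2$. For
\emph{independent} $\lambda_j$ these are the energies of the number
partitioning problem, and their convergence in distribution to a
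Poisson process near a given energy is known from \cite{BCP},
\cite{BCMN}, \cite{BK}. For $\lambda_j=\theta^j$, Benjamini and
Solomyak \cite{BS} showed that approximate linear relations with
coefficients $0,\pm1$ can make the levels attract each other. We know
of no large deviation principle for the local statistics of any of
these spectra. For the $N$ points of a log-gas there is one, due to
Lebl\'e and Serfaty \cite{LS}. It has speed $N$, and its rate function
is a free energy.

On Fock space the answer is of another kind. Let us describe it for the
GUE, where there are $N=2^p$ levels. Suppose that
$\lambda_1+\lambda_2-\lambda_3$ is as small as the mean spacing of the
levels. Then a quarter of all levels come in close pairs, so that the
statistics of the entire spectrum are changed. This coincidence has
probability $N^{-1+o(1)}$. Our main result, Theorem \ref{main}, says
that coincidences of this sort, among boundedly many eigenvalues,
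account for all deviations whose probability is at least some power of
$1/N$. The exponent is the codimension of the coincidence in the space
of matrices. It involves all root multiplicities, $\alpha$ included,
and the symmetry class can be read off from it (Corollary
\ref{separate}, which also states the one exception). We treat the
Gaussian ensembles, keep the index of the chiral classes fixed, and
count the distinct levels in the whole Fock space.

We use the following terminology (see \cite{DZ}). Random elements
$\Xi_p$ of a metric space satisfy a large deviation principle (LDP)
with speed $v_p$ and good rate function $I$ if the sets $\{I\le r\}$
are compact and
$$
\liminf_{p\to\infty}\frac{\log\PP(\Xi_p\in G)}{v_p}\ge-\inf_GI,\qquad
\limsup_{p\to\infty}\frac{\log\PP(\Xi_p\in F)}{v_p}\le-\inf_FI
$$
for all open $G$ and closed $F$.

Section \ref{fock} describes the spectra on Fock space and the
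statistics that we consider. In Section \ref{res} we introduce
resonance patterns and prove what we need about the eigenvalue
densities. Section \ref{ldp} contains the LDP and its proof. Its main
step is an entropy inequality, which shows that the exponentially many
long relations among the eigenvalues have no unexpected effect, outside
an event of superexponentially small probability. In Section
\ref{appl} we evaluate the rate function on some special processes and
compare the classes.

\section{Spectra on Fock space}
\label{fock}

Let $H$ be a generic $d\times d$ matrix from one of the spaces of good
Hamiltonians listed in \cite[Sec.~1]{ES}. In classes B/D and DIII it
belongs to $i\,\mathfrak{so}_d$, and we let $\hat H$ be its image in
the spin representation. The eigenvalues of $\hat H$ are the sums
$\sum_a\pm x_a/2$, with one $x_a$ from each pair $\pm x_a$ of
eigenvalues of $H$. In the other classes we take
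$$
\hat H=\sum_{a,b}H_{ab}\,c_a^\dagger c_b-\tfrac12\operatorname{Tr}H
\qquad\text{on }\bigwedge\mathbb C^d .
$$
Its eigenvalues are the sums $\sum_a\pm x_a/2$, where $x_a$ now runs
through all $d$ eigenvalues of $H$.

Write $\lambda_1,\dots,\lambda_p$ for the distinct eigenvalues of $H$
in classes A, AI, AII, and for the distinct positive ones otherwise. Up
to sign, each $\lambda_j$ occurs equally often among the $x_a$, say
$q-1$ times. So the distinct eigenvalues of $\hat H$, which we call its
\emph{levels}, are the $N:=q^p$ numbers
\begin{equation}\label{levels}
E_\sigma=\la\sigma,\lambda\ra,\qquad\sigma\in A^p,\qquad
A:=\Bigl\{-\frac{q-1}2,\ -\frac{q-3}2,\ \dots,\ \frac{q-1}2\Bigr\}.
\end{equation}
This family is unchanged if the $\lambda_j$ are permuted or their signs
are changed.

Now draw $H$ from the Gaussian ensemble of its class. We put the
$\lambda_j$ in random order and, outside A, AI, AII, give them
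independent random signs. By \cite[Cor.~2.3 and Sec.~4.1]{ES}, after a
rescaling the law $Q_p$ of $\lambda\in\R^p$ has the density
\begin{equation}\label{density}
\frac1{Z_p}V_p(x)e^{-p|x|^2/2},\qquad
V_p(x):=\prod_{i<j}|x_i^\gamma-x_j^\gamma|^\beta\prod_i|x_i|^\alpha .
\end{equation}
The parameters are listed below. In the chiral classes the index $\nu$
is the difference between the two side lengths of the off-diagonal
block, and it is fixed as $p\to\infty$.

\begin{center}
\begin{tabular}{|l|l|l|l|l|}
\hline
Class & $q$ & $\gamma$ & $\alpha$ & $\beta$\\
\hline
A & 2 & 1 & 0 & 2\\
AI & 2 & 1 & 0 & 1\\
AII & 3 & 1 & 0 & 4\\
\hline
BDI & 3 & 2 & $\nu$ & 1\\
AIII & 3 & 2 & $2\nu+1$ & 2\\
CII & 5 & 2 & $4\nu+3$ & 4\\
\hline
B & 2 & 2 & 2 & 2\\
D & 2 & 2 & 0 & 2\\
C & 3 & 2 & 2 & 2\\
CI & 3 & 2 & 1 & 1\\
DIII ($d/2$ even) & 3 & 2 & 1 & 4\\
DIII ($d/2$ odd) & 3 & 2 & 5 & 4\\
\hline
\end{tabular}
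\end{center}
\medskip

From now on we only use \eqref{levels} and \eqref{density}. Thus
$q\ge2$, $\beta\ge1$, $\alpha\ge0$ and $\gamma\in\{1,2\}$ may be any
fixed integers, with $\alpha=0$ if $\gamma=1$. The letters $c,C$ stand
for positive constants that do not depend on $p$.

For uniformly distributed $\sigma$ the variance of $E_\sigma$ is
$(q^2-1)|\lambda|^2/12$, and $|\lambda|^2$ is typically close to
$\gamma\beta p/2$. We therefore set
$$
s=s_p:=\bigl((q^2-1)\gamma\beta p/24\bigr)^{1/2}.
$$
Let $\varphi$ and $\Phi$ be the standard normal density and
distribution function. The \emph{unfolded levels}
$\zeta_1\le\dots\le\zeta_N$ are the numbers $N\Phi(E_\sigma/s)$. Denote
by $\mathcal N$ the space of integer-valued Radon measures on $\R$ with
the vague topology. The \emph{empirical level process} and the
\emph{spacing distribution} are
$$
\Pi_p(\lambda):=\frac1N\int_0^N\delta_{\sum_i\delta_{\zeta_i-x}}\,dx,
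\qquad
S_p(\lambda):=\frac1{N-1}\sum_{i=1}^{N-1}\delta_{\zeta_{i+1}-\zeta_i}.
$$
They belong to the spaces $\mathcal M_1(\mathcal N)$ and
$\mathcal M_1([0,\infty))$ of probability measures, which carry their
weak topologies. In words, $\Pi_p(\lambda)$ is the law of one given
spectrum as seen from a uniformly chosen point.

\section{Resonances in Hamiltonian ensembles}
\label{res}

We regard $\R^\ell$ as the span of the first $\ell$ unit vectors of
$\R^p$. Let $\Sigma_\ell$ consist of the roots $e_i-e_j$
$(i<j\le\ell)$, of multiplicity $\beta$, and, if $\gamma=2$, also of
the $e_i+e_j$, of multiplicity $\beta$, and the $e_i$, of multiplicity
$\alpha$. Writing $m_\rho$ for the multiplicities, we have
$V_\ell(x)=\prod_{\rho\in\Sigma_\ell}|\la\rho,x\ra|^{m_\rho}$. For a
subspace $L\subset\R^\ell$ let $P_L$ be the orthogonal projection onto
$L$, and put
\begin{equation}\label{cost}
\cost(L):=\dim L+\sum_{\rho\in\Sigma_\ell\cap L}m_\rho .
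\end{equation}
The cost is invariant under permutations of the coordinates, and it is
strictly increasing with respect to inclusion.

Let $D:=A-A=\{-(q-1),\dots,q-1\}$. A \emph{resonance pattern} is a pair
$(L,u)$, where $L\subset\R^\ell$, for some $\ell$, is spanned by
vectors from $D^\ell$, and $u\in L$. We allow $L=\{0\}$. The cosets of
$L$ partition $A^\ell$ into subsets $\Theta$, which we call
\emph{cells}. Take a Poisson process $\mathcal P_\Theta$ of intensity
$q^{-\ell}$ on $\R$ for each cell, and a standard normal variable $Y$,
all independent. Define $\Pi_{L,u}$ to be the law of
\begin{equation}\label{cluster}
\sum_\Theta\ \sum_{x\in\mathcal P_\Theta}\ \sum_{\tau\in\Theta}
\delta_{x+\varphi(Y)\la\tau,u\ra}.
\end{equation}
Given $Y$, this is a stationary Poisson cluster process of intensity
one. The factor $\varphi(Y)$ reflects the variation of the level
density across the spectrum. For $L=\{0\}$ we get the Poisson process.
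The probability that \eqref{cluster} has no point in $[0,t]$ is
\begin{equation}\label{void}
v_{L,u}(t)=\E\exp\Bigl(-q^{-\ell}\sum_\Theta\operatorname{Leb}
\bigcup_{\tau\in\Theta}\bigl([0,t]-\varphi(Y)\la\tau,u\ra\bigr)\Bigr)
\ \ge\ e^{-t}.
\end{equation}
Let $S_{L,u}$ be the spacing distribution of \eqref{cluster}, zero
spacings included. By the Palm--Khinchin formula it is the unique
probability measure on $[0,\infty)$ with
$\int(x-t)_+S_{L,u}(dx)=v_{L,u}(t)$ for all $t\ge0$.

We need three properties of $Q_p$. The first is a comparison with
independent variables. Put
$$
h(x):=\frac12\int_{-1}^1\frac{1-\cos(x-t)}{\pi(x-t)^2}\,dt .
$$
This is an even probability density with $c/(1+x^2)\le h(x)\le1$. Its
Fourier transform $\hat h(t)=\int h(x)e^{-itx}dx$ vanishes for
$|t|\ge1$. Let $Q_p^h$ be the law of $p$ independent variables with
density $h$.

\begin{prop}\label{dom}
There is a constant $C_0$ such that $Q_p\le e^{C_0p}Q_p^h$ for all
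$p\ge2$.
\end{prop}

\begin{proof}
The function $V_p$ is homogeneous of degree
$a_p=\gamma\beta\binom p2+\alpha p$. Put
$b_j=(\gamma-1)(\alpha+(j-1)\beta)/2$. The Gaussian and Laguerre cases
of Selberg's integral \cite[Sec.~4.7]{Fo} give
\begin{equation}\label{selberg}
Z_p=\Bigl(\frac2p\Bigr)^{p/2}\Bigl(\frac\gamma p\Bigr)^{a_p/2}
\prod_{j=1}^p\frac{\Gamma(1+j\beta/2)\,\Gamma(\frac12+b_j)}
{\Gamma(1+\beta/2)} .
\end{equation}
They also give the integral of the $t$-th power of
$V_p(x)e^{-p|x|^2/2}$. Taking its $t$-th root and letting $t\to\infty$,
we find, with $\psi(a)=(a/e)^a$,
$$
\sup_xV_p(x)e^{-p|x|^2/2}=\Bigl(\frac\gamma p\Bigr)^{a_p/2}
\prod_{j=1}^p\frac{\psi(j\beta/2)\,\psi(b_j)}{\psi(\beta/2)} .
$$
By Stirling's formula, $\Gamma(1+a)\ge\sqrt a\,\psi(a)$ and
$\Gamma(\frac12+a)\ge c\,\psi(a)$ for $a\ge0$. So the density $f_p$ of
$Q_p$ is at most $C^pp^{p/2}/\sqrt{p!}=e^{O(p)}$. With
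$\theta^2=1-1/p$, homogeneity gives
$$
f_p(x)=\theta^{-a_p}f_p(\theta x)\,e^{-|x|^2/2}\le e^{O(p)}e^{-|x|^2/2},
$$
and $e^{-t^2/2}\le Ch(t)$.
\end{proof}

We call a sequence of sets $B_p\subset\R^p$ \emph{negligible} if
$p^{-1}\log Q_p(B_p)\to-\infty$. By Proposition \ref{dom} it suffices
that this hold with $Q_p^h$ in place of $Q_p$.

The second property concerns the global distribution of the
eigenvalues. Let $\mu_\lambda:=p^{-1}\sum_j\delta_{\lambda_j^\gamma}$,
and let $\mu^*$ be the image under $x\mapsto x^\gamma$ of the
semicircle law of variance $\gamma\beta/2$. The radius
$\sqrt{2\gamma\beta}$ of this semicircle exceeds $1$. Fix a metric
$\operatorname{dist}$ for weak convergence.

\begin{prop}\label{global}
For every $\delta>0$ the following sets are negligible:
\begin{equation}\label{bad1}
\Bigl\{\operatorname{dist}(\mu_\lambda,\mu^*)>\delta\Bigr\}\cup
\Bigl\{\bigl||\lambda|^2/p-\gamma\beta/2\bigr|>\delta\Bigr\}.
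\end{equation}
\end{prop}

\begin{proof}
The variable $p|\lambda|^2$ has a $\chi^2$ distribution with
$a_p+p\sim\gamma\beta p^2/2$ degrees of freedom, which settles the
second set. If $\alpha=0$, then by \cite[Thm.~3.1, Secs.~4.2 and
4.4]{ES} the measures $\mu_\lambda$ satisfy an LDP with speed $p^2$ and
a good rate function that vanishes only at $\mu^*$. For general
$\alpha$, indicated by a superscript, the Cauchy--Schwarz inequality
gives
$Q_p^{(\alpha)}(B)^2\le
Q_p^{(0)}(B)\,Z_p^{(0)}Z_p^{(2\alpha)}/(Z_p^{(\alpha)})^2$.
The last quotient is $e^{O(p)}$ by \eqref{selberg}.
\end{proof}

The third property explains the name given to \eqref{cost}.

\begin{prop}\label{price}
Fix a subspace $L\subset\R^\ell$ and $u\in L$. As $p\to\infty$,
\begin{itemize}
\item[(a)] $Q_p\bigl(|P_L\lambda|\le p^2/N,\ |\lambda|\le p\bigr)\le
p^CN^{-\cost(L)}$,
\item[(b)] $Q_p\bigl(|NP_L\lambda-su|\le1\bigr)\ge N^{-\cost(L)-o(1)}$.
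\end{itemize}
\end{prop}

\begin{proof}
The density of $(\lambda_1,\dots,\lambda_\ell)$ is $V_\ell(y)G(y)$,
where
$$
G(y)=\frac1{Z_p}\int_{\R^{p-\ell}}\prod_{a=1}^\ell w_x(y_a)\,
V_{p-\ell}(x)e^{-p|x|^2/2}dx,
$$
$w_x(t)=e^{-pt^2/2}|\pi_x(t)|^\beta$ and
$\pi_x(t)=\prod_j(t^\gamma-x_j^\gamma)$. We first show that, uniformly,
\begin{equation}\label{G}
G\le p^C\ \text{ on }[-p,p]^\ell,\qquad
G\ge e^{-o(p)}\ \text{ on }[-1,1]^\ell .
\end{equation}

Let $|y_a|\le p$ and $U_a=[y_a,y_a+p^{-2}]$. The polynomial $\pi_x$ has
degree at most $2p$, so Markov's inequality for polynomials gives
$\max_{U_a}|\pi_x'|\le8p^4\max_{U_a}|\pi_x|$. Hence
$|\pi_x|\ge\frac12|\pi_x(y_a)|$ on a subinterval of $U_a$ of length
$p^{-4}/16$. On this subinterval $w_x\ge c\,w_x(y_a)$. On at least half
of any cube of side $\delta$, all $|\la\rho,\cdot\ra|$,
$\rho\in\Sigma_\ell$, exceed $c\delta$. It follows that
$$
\int_{\R^\ell}V_\ell(y')\prod_aw_x(y_a')\,dy'\ge p^{-C}\prod_aw_x(y_a).
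$$
Integration over $x$ yields $1\ge p^{-C}G(y)$.

Next fix $y\in[-1,1]^\ell$. Choose $\delta_p\to0$ such that the event
$\operatorname{dist}(\mu_\lambda,\mu^*)\le\delta_p$ has probability at
least $1/2$. On this event select successively, for $a=1,\dots,\ell$,
the index $j_a$ which minimizes $|\lambda_j^\gamma-y_a^\gamma|$ among
those not yet selected. As $y_a^\gamma\in\operatorname{supp}\mu^*$,
these minima are bounded by a sequence $\delta_p'\to0$ that does not
depend on $y$ or $\lambda$. By exchangeability, with probability at
least $\frac12p^{-\ell}$ the event occurs and $j_a=a$ for all $a$.
Writing $\lambda=(y',x)$, we then have
$$
|(y_a')^\gamma-x_j^\gamma|\le|y_a^\gamma-x_j^\gamma|\,
\min\bigl\{2,\ 1+\delta_p'/|y_a^\gamma-x_j^\gamma|\bigr\}.
$$
Since $\mu^*$ has no atoms, only $o(p)$ of the $x_j^\gamma$ lie within
$\sqrt{\delta'_p}$ of $y_a^\gamma$. Also $(y_a')^2-y_a^2=o(1)$. Thus
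$w_x(y'_a)\le e^{o(p)}w_x(y_a)$, and integrating over the event we get
$\frac12p^{-\ell}\le e^{o(p)}G(y)\int_{[-2,2]^\ell}V_\ell$. This proves
\eqref{G}.

Put $m=\cost(L)-\dim L$. In (a), $y$ ranges over a set of volume at
most $p^CN^{-\dim L}$ on which $V_\ell\le p^CN^{-m}$, so (a) follows
from \eqref{G}. For (b), write $y=y'+y''$ with $y'\in L$ and
$y''\in L^\perp\cap\R^\ell$. Restrict $y''$ to a fixed compact set of
positive measure on which $|y''|\le1/2$ and no root outside $L$
vanishes. Restrict $y'$ to the part of the ball $|Ny'-su|\le1$ on which
$|\la\rho,y'\ra|\ge c/N$ for all roots $\rho\in L$. For small $c$ this
is at least half of the ball. We obtain a subset of $[-1,1]^\ell$ of
volume at least $cN^{-\dim L}$ on which $V_\ell\ge cN^{-m}$, and
\eqref{G} gives (b).
\end{proof}

\section{An LDP for the empirical level process}
\label{ldp}

\begin{theo}\label{main}
Fix $q,\gamma,\alpha,\beta$ as in Section \ref{fock}, and let $\lambda$
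have the density \eqref{density}. As $p\to\infty$, the empirical level
process $\Pi_p(\lambda)$ satisfies an LDP on $\mathcal M_1(\mathcal N)$
with speed $\log N=p\log q$ and good rate function
$$
I(\Pi)=\min\bigl\{\cost(L):\ (L,u)\text{ a resonance pattern with }
\Pi_{L,u}=\Pi\bigr\},
$$
where $\min\emptyset=\infty$. The spacing distribution $S_p(\lambda)$
satisfies an LDP on $\mathcal M_1([0,\infty))$ with the same speed and
good rate function
$$
I^{\rm sp}(S)=\min\bigl\{\cost(L):\ (L,u)\text{ a resonance pattern
with }S_{L,u}=S\bigr\}.
$$
\end{theo}

\begin{cor}\label{cons}
In the setting of Theorem \ref{main} the following hold.
\begin{itemize}
\item[(a)] For every sufficiently small open neighbourhood $U$ of the
law $e^{-x}dx$ one has $Q_p(S_p\notin U)=N^{-1+o(1)}$.
\item[(b)] Let $S\in\mathcal M_1([0,\infty))$ show level repulsion, in
the sense that $S([0,t])=o(t)$ as $t\to0$. Then $S$ has a neighbourhood
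$U$ such that $Q_p(S_p\in U)=O(N^{-r})$ for every $r$.
\item[(c)] Under any coupling of the $Q_p$, almost surely $\Pi_p$ tends
to the law of the Poisson process and $S_p$ tends to $e^{-x}dx$.
\end{itemize}
\end{cor}

\begin{proof}[Proof of the corollary]
Only $L=\{0\}$ has cost less than $1$. This gives the upper bound in
(a), and (c) by the Borel--Cantelli lemma. The line $L=\R(1,1,1)$ has
cost $1$, and $S_{L,0}$ has an atom at zero. This gives the lower bound
in (a) whenever $S_{L,0}\notin\overline U$. As to (b), by \eqref{void}
every $S_{L,u}$ satisfies
$$
\int\min(x,t)\,S_{L,u}(dx)=v_{L,u}(0)-v_{L,u}(t)\le1-e^{-t}.
$$
For $S$ this integral is $t-o(t^2)$, which exceeds $1-e^{-t}$ for small
$t>0$. So $I^{\rm sp}=\infty$ on a closed neighbourhood of $S$.
\end{proof}

\begin{remark}
In the ten classes, the space of Hamiltonians has dimension
$p+\sum_\rho m_\rho$, and the orbit through a generic point of
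$L^\perp$ has dimension $\sum_{\rho\notin L}m_\rho$. So $\cost(L)$ is
the codimension of the set of Hamiltonians whose eigenvalues, suitably
labelled, satisfy the relations in $L$. For $L=\R(e_1-e_2)$ it is the
codimension $1+\beta$ of a level crossing, which goes back to von
Neumann and Wigner \cite{vNW}.
\end{remark}

The \emph{proof} of Theorem \ref{main} occupies the rest of this
section. From \cite{BCP}, \cite{BCMN}, \cite{BK} we take the idea of
computing factorial moments by Fourier inversion and of sorting tuples
of configurations by their rank. Here, however, the moments have to be
computed for each $\lambda$ outside a negligible set.

Write $\|\eps\|_0$ for the number of nonzero entries of a vector. Fix
$\eta>0$ so small that for all $p$
\begin{equation}\label{eta}
\#\{\eps\in D^p:\ \|\eps\|_0\le\eta p\}\le N^{1/2}.
\end{equation}
A tuple $(\sigma^1,\dots,\sigma^k)$ of elements of $A^p$ is
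\emph{separated} if $\|\sigma^a-\sigma^b\|_0>\eta p$ for all $a\ne b$.
The \emph{resonances} of $\lambda$ are the elements of
$$
\mathcal R(\lambda):=\bigl\{\eps\in D^p:\ 0<\|\eps\|_0\le\eta p,\
|\la\eps,\lambda\ra|\le p/N\bigr\}.
$$
We shall see that outside a negligible set the separated tuples behave
as for a Poisson process. All deviations are then due to resonances.

We begin with the entropy inequality. In the index set
$\{1,\dots,m\}\times\{1,\dots,k\}$ call $\{i\}\times\{1,\dots,k\}$ the
$i$-th \emph{block}, and let $\one_i\in\R^{m\times k}$ be its
indicator. A subspace \emph{absorbs} a block if it contains the $k$
unit vectors indexed by that block. Shannon entropy is denoted by
$\Ent$.

\begin{lem}\label{entropy}
Given $q,k,\eta$ and $K>0$, the following holds for all large $m$. Let
$W\subset\R^{m\times k}$ be a subspace that contains
$\one_1,\dots,\one_m$ and absorbs no block. Let $X$ be a random element
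of $W\cap A^{m\times k}$ with $\PP(X_{i,a}\ne X_{i,b})\ge\eta$ for all
$i$ and all $a\ne b$. Then
$$
\Ent(X)\le\dim W\cdot\log q-K .
$$
\end{lem}

\begin{proof}
Choose a set $B$ of $\dim W$ indices such that the projection
$W\to\R^B$ is bijective. On $W$, each coordinate $\iota\notin B$ is a
linear form $\Lambda_\iota$ in the coordinates from $B$. Let
$B_\iota\subset B$ be the support of this form. We have
$\Ent(X)=\Ent(X_B)$. Assume that $\Ent(X_B)>|B|\log q-K$.

The vector $X_B$ takes its values in
$\{x\in A^B:\Lambda_\iota(x)\in A\}$, so this set has density more than
$e^{-K}$ in $A^B$. The Kolmogorov--Rogozin inequality \cite{Ro} says
that a sum of $n$ independent variables, each with atoms of mass at
most $1/2$, has atoms of mass at most $C/\sqrt n$. Hence
$|B_\iota|\le b$ for all $\iota$, with an integer $b=b(q,K)$.

Call a block \emph{dependent} if it is not contained in $B$, and let
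$m'$ be the number of dependent blocks. The sets $B_\iota$ together
meet at most $kbm'$ blocks. A block that is not dependent and meets no
$B_\iota$ would be absorbed by $W$. Therefore $m'\ge m/(1+kb)$.

In each dependent block $i$ choose an index $\iota(i)\notin B$. Since
$\one_i\in W$, the coefficients of $\Lambda_{\iota(i)}$ within block
$i$ add up to $1$. In particular $B_{\iota(i)}$ meets block $i$, so a
given set equals $B_{\iota(i)}$ for at most $b$ values of $i$. Fix an
integer $n\ge Kq^b/\eta$. By the sunflower lemma \cite{ER}, every
sufficiently large family of sets of size at most $b$ contains $n+b$
sets whose pairwise intersections all equal the same set $B_0$. For
large $m$ we apply this to the $B_{\iota(i)}$ and discard the at most
$b$ blocks that meet $B_0$. We are left with $n$ dependent blocks $i$,
disjoint from $B_0$, for which the sets
$B^i:=B_{\iota(i)}\setminus B_0$ are pairwise disjoint.

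Fix such an $i$ and a possible value $x_0$ of $X_{B_0}$. Substituting
$x_0$ turns $\Lambda_{\iota(i)}$ into an affine function on $A^{B^i}$.
Call $x_0$ \emph{free} if this function takes all its values in $A$. In
that case its coefficients are integers, and comparing diameters shows
that their absolute values add up to at most $1$. As those in block $i$
add up to $1$, the function is $x_{\iota'}+\text{const}$ for an index
$\iota'\in B$ in block $i$, and the constant must vanish. The index
$\iota'$ does not depend on $x_0$, because the linear part does not.
So $X_{\iota(i)}=X_{\iota'}$ whenever $X_{B_0}$ is free. Consequently
$X_{B_0}$ fails to be free with probability at least $\eta$. When it is
not free, the conditional law of $X_{B^i}$ omits a point of $A^{B^i}$,
and its entropy is at most $|B^i|\log q-q^{-b}$. Thus
$$
\Ent(X_{B^i}\mid X_{B_0})\le|B^i|\log q-\eta q^{-b}.
$$
Subadditivity of conditional entropy now gives
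$\Ent(X_B)\le|B|\log q-n\eta q^{-b}$, contrary to our assumption.
\end{proof}

The mean spacing of the levels near the energy $sy$ is
$$
\Delta=\Delta(y):=\frac s{N\varphi(y)} .
$$
For $|y|\le\sqrt{\log p}$ it is at most $Cp/N$. Fix an even Schwartz
function $\kappa$ with
$\one_{[-1,1]}\le\hat\kappa\le\one_{[-2,2]}$, and put
$\kappa_p(x)=p\,\kappa(px)$. Given a real $f\in C_c^\infty(\R^k)$, split
$F:=f(\cdot/\Delta)$ into its low and high frequencies,
$$
F^\flat:=F*\kappa_p^{\otimes k},\qquad F^\sharp:=F-F^\flat .
$$
For a set $\mathcal S$ of separated $k$-tuples define
$$
T_{f,\mathcal S}(\lambda,y):=\sum_{(\sigma^1,\dots,\sigma^k)\in\mathcal S}
\int F^\sharp\bigl((E_{\sigma^a}-sy-\xi)_{a\le k}\bigr)\,h(\xi)\,d\xi .
$$

\begin{lem}\label{high}
For every $f$ and $K>0$ there are an even $m$ and a constant $C$ such
that, for all large $p$, all $|y|\le\sqrt{\log p}$ and all
$\mathcal S$,
$$
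\int T_{f,\mathcal S}(\lambda,y)^m\,Q_p^h(d\lambda)\le p^Ce^{-Kp}.
$$
\end{lem}

\begin{proof}
Take $m$ even and as in Lemma \ref{entropy}. Let
$\lambda_1,\dots,\lambda_p,\xi_1,\dots,\xi_m$ be independent with
density $h$. The integral is a sum over arrays
$(\sigma^{i,a})\in\mathcal S^m$. For such an array put
$X^{(j)}=(\sigma_j^{i,a})_{i,a}\in A^{m\times k}$ and
$$
\Xi=\sum_{j=1}^p\lambda_jX^{(j)}-\sum_{i=1}^m(sy+\xi_i)\one_i .
$$
The corresponding term is $\E\prod_iF^\sharp(\Xi_i)$, where
$\Xi_i\in\R^k$ is the $i$-th block of $\Xi$. Let $W$ be the span of the
$X^{(j)}$ and the $\one_i$.

Suppose that $W$ absorbs block $i$. The characteristic function of
$\Xi$ vanishes at $t$ unless $|\la t,X^{(j)}\ra|\le1$ and
$|\la t,\one_{i'}\ra|\le1$ for all $j$ and $i'$. The unit vectors of
block $i$ are linear combinations of the $X^{(j)}$ and $\one_{i'}$, and
there are only finitely many possibilities for the set of these
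vectors. So the inequalities imply $\max_a|t_{i,a}|\le C(m,k,q)$. But
the Fourier transform of the Schwartz function $F^\sharp$ vanishes on
$[-p,p]^k$. By Fourier inversion the term is zero for large $p$.

To estimate the other terms, let $f$ be supported in $[-R,R]^k$, and
put $g_0=\one_{[-R\Delta,R\Delta]}$ and $g=g_0+g_0*|\kappa_p|$. Then
$$
|F^\sharp(x)|\le\|f\|_\infty\prod_ag(x_a),\qquad
\|g\|_\infty\le C,\qquad\|g\|_1\le C\Delta .
$$
Choose a set $B$ of indices such that $W\to\R^B$ is bijective, and a
basis of $W$ among the $X^{(j)}$ and $\one_i$. Restricted to $B$, this
basis is an invertible matrix with entries in $\frac12\mathbb Z$.
Conditioning on the variables that do not belong to the basis, we see
that $\Xi_B$ has a density bounded by $2^{|B|}$. Hence the term has
absolute value at most $C\Delta^{\dim W}\le p^Cq^{-p\dim W}$.

Finally, sort the arrays by their type, that is, by the law of
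$X=X^{(j)}$ for uniformly random $j$. The type determines $W$. There
are at most $(p+1)^{q^{mk}}$ types, and at most $e^{p\Ent(X)}$ arrays
of a given type \cite[Sec.~2.1.1]{DZ}. Since the tuples are separated,
Lemma \ref{entropy} applies whenever $W$ absorbs no block. So each type
contributes at most $p^Ce^{-Kp}$.
\end{proof}

We can now discard the exceptional $\lambda$. For each $k$ fix a
countable set $\mathcal F_k\subset C_c^\infty(\R^k)$ of real functions
that determines vague convergence. For $J\subset\{1,\dots,p\}$ and
$\boldsymbol\tau=(\tau^1,\dots,\tau^k)\in(A^J)^k$, let
$\mathcal S(J,\boldsymbol\tau)$ be the set of separated tuples such
that $\sigma^a$ restricts to $\tau^a$ on $J$. For fixed $\ell$, $k$ and
$f\in\mathcal F_k$, the sets
\begin{equation}\label{bad2}
\bigcup_{|J|=\ell}\ \bigcup_{\boldsymbol\tau}\Bigl\{\lambda:
\int_{|y|\le\sqrt{\log p}}
|T_{f,\mathcal S(J,\boldsymbol\tau)}(\lambda,y)|\,\varphi(y)\,dy>
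\frac1p\Bigr\}
\end{equation}
are negligible. This follows from Lemma \ref{high} by the inequalities
of H\"older and Markov, since $K$ is arbitrary and the union has
polynomially many members. Next put
$$
\chi(t)=\frac1q\sum_{a\in A}e^{iat},\qquad
\chi_J(t)=\prod_{j\notin J}\chi(t\lambda_j).
$$
For fixed $\ell$ the sets
\begin{equation}\label{bad3}
\bigcup_{|J|=\ell}\Bigl\{\lambda:\int_{1\le|t|\le2p}|\chi_J(t)|\,dt>
\frac1p\Bigr\}
\end{equation}
are negligible as well. Indeed, for $|t|\ge1$ the variable $t\lambda_j$
is uniform modulo $2\pi$ under $Q_p^h$. So each member of the union has
$Q_p^h$-probability at most
$(4p^2)^m\bigl(\frac1{2\pi}\int_0^{2\pi}|\chi|^m\bigr)^{p-\ell}$ for
every $m\ge1$, and the integral tends to zero as $m\to\infty$.

Enumerate the countably many negligible sequences \eqref{bad1} (with
rational $\delta$), \eqref{bad2} and \eqref{bad3}. If $i(p)\to\infty$
slowly enough, the union of the first $i(p)$ of them is still
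negligible. Let $\Omega_p$ be its complement. It is invariant under
permutations of the coordinates, and for large $p$ it avoids any given
one of these sets. The next statement is deterministic.

\begin{prop}\label{structure}
Let $(L,u)$ be a resonance pattern in $\R^\ell$, and let
$\lambda=\lambda^{(p)}\in\Omega_p$, where $p\to\infty$ along some
sequence. Suppose that
\begin{itemize}
\item[(i)] $\#\mathcal R(\lambda)\le M$ for a constant $M$,
\item[(ii)] $NP_L\lambda/s\to u$,
\item[(iii)] $\min\bigl\{\|\eps\|_0+N|\la\eps,\lambda\ra|/s:\
\eps\in\mathcal R(\lambda)\setminus L\bigr\}\to\infty$.
\end{itemize}
Then $\Pi_p(\lambda)\to\Pi_{L,u}$ and $S_p(\lambda)\to S_{L,u}$.
\end{prop}

\begin{proof}
Put $J=\{1,\dots,\ell\}$.

\emph{Step 1: a local limit theorem.} Since $\lambda$ eventually avoids
\eqref{bad1}, the empirical measure of the $\lambda_j^2$ converges
weakly, and its mean converges to the mean of the limit. Hence
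$\max_j|\lambda_j|=o(s)$, and $\chi_J(t/s)\to e^{-t^2/2}$ for each $t$.
A positive fraction of the $|\lambda_j|$ lie in $[\frac12,1]$, and
$|\chi(t)|\le e^{-ct^2}$ for $|t|\le1$. So, with another $c$,
$|\chi_J(t/s)|\le e^{-ct^2}$ for $|t|\le s$. By \eqref{bad3}, the
integral of $|\chi_J(t/s)|$ over $s\le|t|\le2sp$ is at most $s/p$. It
follows that $\hat\kappa(t/(sp))\chi_J(t/s)\to e^{-t^2/2}$ in $L^1$. By
Fourier inversion, uniformly in $x\in\R$ and $\tau\in A^\ell$,
\begin{equation}\label{llt}
\frac sN\sum_{\sigma:\,\sigma_J=\tau}\kappa_p(E_\sigma-x)
=q^{-\ell}\varphi(x/s)+o(1).
\end{equation}

\emph{Step 2: separated tuples.} Let $Y$ and $\xi$ be independent with
densities $\varphi$ and $h$. Put $\Delta=\Delta(Y)$ and
$$
z_\sigma:=(E_\sigma-sY-\xi)/\Delta .
$$
Fix a bounded open interval, and let $\PP'$, $\E'$ denote probability
and expectation given that $Y$ lies in it. Under $\PP'$ we have
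$\Delta\le Cs/N$. We claim that for every $\boldsymbol\tau$ and
$f\in C_c(\R^k)$
\begin{equation}\label{sep}
\E'\sum_{\mathcal S(J,\boldsymbol\tau)}
f(z_{\sigma^1},\dots,z_{\sigma^k})\longrightarrow q^{-k\ell}\int f .
\end{equation}
It suffices to take $f\in\mathcal F_k$. By \eqref{bad2}, the
contribution of $F^\sharp$ is $O(1/p)$. In the contribution of
$F^\flat$ we may drop the requirement of separation. Indeed,
$|F^\flat|\le C(p\Delta)^k$, and by \eqref{eta} at most $k^2N^{k-1/2}$
tuples are not separated. The sum of $F^\flat$ over all tuples with
$\sigma^a_J=\tau^a$ is
$$
\int f(z)\prod_{a=1}^k\Bigl(\Delta\sum_{\sigma:\,\sigma_J=\tau^a}
\kappa_p(E_\sigma-sY-\xi-\Delta z_a)\Bigr)dz .
$$
By \eqref{llt}, each factor is bounded and tends to $q^{-\ell}$.
Dominated convergence gives \eqref{sep}.

\emph{Step 3: one level from each cluster.} Choose a point
$\tau_\Theta$ in each cell $\Theta$. Call $\sigma\in A^p$ a
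\emph{representative} if $\sigma_J$ is one of these points. Fix $R>0$,
and let $Z$ be the number of representatives with $|z_\sigma|\le R$.
Suppose that two distinct ones, $\sigma$ and $\sigma+\eps$, are not
separated. Then $|\la\eps,\lambda\ra|\le Cs/N$, so $\eps$ is a
resonance if $p$ is large. By (i), the $Z$ representatives therefore
form at least $(Z-k(M+1))_+^k$ separated $k$-tuples. By \eqref{sep},
every moment of $Z$ under $\PP'$ stays bounded.

Moreover $\eps\notin L$, because distinct representatives are not
congruent modulo $L$. By (iii), $\|\eps\|_0\ge n$ for some
$n=n(p)\to\infty$. For each of the at most $M$ possible $\eps$, the
number of $\sigma\in A^p$ with $\sigma+\eps\in A^p$ is thus at most
$(1-1/q)^nN=o(N)$. For each $\sigma$ we have
$\PP'(|z_\sigma|\le R)=O(1/N)$, since $Y$ has a bounded density. So the
probability that such a pair exists tends to zero. By the
Cauchy--Schwarz inequality, the expected number of $k$-tuples of
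distinct representatives with $|z_\sigma|\le R$ that are not separated
tends to zero as well.

Together with \eqref{sep}, this shows that the joint factorial moment
measures of the point processes
$\omega_\Theta=\sum_{\sigma_J=\tau_\Theta}\delta_{z_\sigma}$ converge
vaguely to those of the $\mathcal P_\Theta$. By the method of moments,
$(\omega_\Theta)\to(\mathcal P_\Theta)$ in law under $\PP'$. Since the
interval was arbitrary, $(Y,(\omega_\Theta))$ tends in law to
$(Y,(\mathcal P_\Theta))$, with $Y$ independent of the
$\mathcal P_\Theta$.

\emph{Step 4: the level process.} For $\tau\in\Theta$, the points
$z_\sigma$ with $\sigma_J=\tau$ are those of $\omega_\Theta$, shifted
by
$$
\la\tau-\tau_\Theta,\lambda\ra/\Delta
=\varphi(Y)\,\la\tau-\tau_\Theta,NP_L\lambda/s\ra
\longrightarrow\varphi(Y)\la\tau-\tau_\Theta,u\ra .
$$
As $\mathcal P_\Theta$ is stationary, the law of
$\sum_\sigma\delta_{z_\sigma}$ tends to $\Pi_{L,u}$. Put $Y'=Y+\xi/s$.
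The unfolded levels as seen from $N\Phi(Y')$ are the images of the
$z_\sigma$ under
$$
z\mapsto N\Bigl(\Phi\Bigl(Y'+\frac z{N\varphi(Y)}\Bigr)-\Phi(Y')\Bigr).
$$
These maps are increasing and almost surely tend to the identity,
locally uniformly. The law of $\Phi(Y')$ tends to the uniform law in
total variation. Hence $\Pi_p(\lambda)\to\Pi_{L,u}$.

\emph{Step 5: the spacings.} For $t>0$, the probability under
$\Pi_p(\lambda)$ that $[0,t]$ contains no point is
$$
\frac1N\Bigl(\sum_i(\zeta_{i+1}-\zeta_i-t)_++(\zeta_1-t)_++N-\zeta_N\Bigr).
$$
It tends to $v_{L,u}(t)$, as the limit process has no fixed atoms.
Since $\sum_j|\lambda_j|\ge cp$, both $\zeta_1$ and $N-\zeta_N$ are
$o(N)$. So the convex functions $t\mapsto\int(x-t)_+S_p(dx)$ converge
to $v_{L,u}$. Their right derivatives $-S_p((t,\infty))$ then converge
to $-S_{L,u}((t,\infty))$ at every $t>0$ that is not an atom of
$S_{L,u}$.
\end{proof}

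It remains to count resonances. Let $\mathcal L_n(\lambda)$ be the span
of those $\eps\in\mathcal R(\lambda)$ with $\|\eps\|_0\le n$.

\begin{lem}\label{count}
For every integer $r\ge0$ there are a constant $M$ and a sequence
$n_p\to\infty$ such that the sets
$$
\Gamma_p^r:=\bigl\{\lambda\in\Omega_p:\ \#\mathcal R(\lambda)\le M,\
\cost(\mathcal L_{n_p}(\lambda))\le r\bigr\}
$$
satisfy $Q_p(\R^p\setminus\Gamma_p^r)\le N^{-r-1+o(1)}$.
\end{lem}

\begin{proof}
If $\eps^1,\dots,\eps^b$ are linearly independent integer vectors, then
under $Q_p^h$ the joint density of the $\la\eps^i,\lambda\ra$ is at
most $1$. By \eqref{eta} and Proposition \ref{dom}, the probability
that $\mathcal R(\lambda)$ has rank at least $b$ is at most
$e^{C_0p}N^{b/2}(2p/N)^b$. For a suitable constant $b$ this is
$O(N^{-r-1})$. A subspace of dimension less than $b$ contains at most
$M:=(2q-1)^b$ points of $D^p$.

Now fix $n$, and suppose that $\lambda\in\Omega_p$ and
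$\cost(\mathcal L_n(\lambda))>r$. Then some subspace $L$ of cost at
least $r+1$ is spanned by at most $r+1$ resonances with
$\|\eps\|_0\le n$. Indeed, take $\mathcal L_n(\lambda)$ itself if its
dimension is at most $r+1$, and the span of $r+1$ independent such
resonances otherwise. The space $L$ lives on $\ell=n(r+1)$ coordinates.
There are at most $p^\ell$ choices for these, and then boundedly many
for $L$. For large $p$ we have $|P_L\lambda|\le p^2/N$ and
$|\lambda|\le p$. By exchangeability and Proposition \ref{price}(a),
the event has probability at most $p^{C(n,r)}N^{-r-1}$ for large $p$.
It now suffices to let $n_p\to\infty$ slowly enough.
\end{proof}

Let us say that $\lambda^{(p)}$ \emph{tends to the pattern} $(L,u)$ if
the conclusion of Proposition \ref{structure} holds.

\begin{claim}\label{up}
If $\lambda^{(p)}\in\Gamma_p^r$ for infinitely many $p$, then a
subsequence tends to a pattern of cost at most $r$.
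\end{claim}

\begin{proof}
Pass to a subsequence along which the number of resonances is constant,
and enumerate them as $\eps^1,\eps^2,\dots$. Passing to a further
subsequence, we may assume for each $i$ that
$\|\eps^i\|_0+N|\la\eps^i,\lambda\ra|/s$ either is bounded or tends to
infinity. After a permutation of the coordinates, the $\eps^i$ of the
first kind lie in a fixed $\R^\ell$, and along a subsequence they do
not depend on $p$. Let $L$ be their span. Then $NP_L\lambda/s$ is
bounded, and along a subsequence it converges to some $u\in L$.
Proposition \ref{structure} applies. Since
$L\subset\mathcal L_{n_p}(\lambda)$ for large $p$, we have
$\cost(L)\le r$.
\end{proof}

\begin{claim}\label{low}
For every pattern $(L,u)$ of cost $r$ there are sets
$B_p\subset\Gamma_p^r$ with $Q_p(B_p)\ge N^{-r-o(1)}$ such that every
sequence $\lambda^{(p)}\in B_p$ tends to $(L,u)$.
\end{claim}

\begin{proof}
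Let $B_p=\Gamma_p^r\cap\{|NP_L\lambda-su|\le1\}$. The bound on
$Q_p(B_p)$ follows from Proposition \ref{price}(b) and Lemma
\ref{count}. Let $\lambda\in B_p$ with $p$ large. All nonzero vectors
in $L\cap D^\ell$ are resonances, so
$L\subset\mathcal L_{n_p}(\lambda)$. As the cost is strictly
increasing, the two spaces are equal. Hence every resonance outside $L$
has $\|\eps\|_0>n_p$, and Proposition \ref{structure} applies.
\end{proof}

We conclude the proof for $\Pi_p$. The argument for $S_p$ is identical.
Write $\mathcal K_r=\{I\le r\}$ for integers $r\ge0$.

For the \emph{upper bound}, let $F$ be closed and disjoint from
$\mathcal K_r$. By Claim \ref{up}, for large $p$ no
$\lambda\in\Gamma_p^r$ has $\Pi_p(\lambda)\in F$. Lemma \ref{count}
gives $Q_p(\Pi_p\in F)\le N^{-r-1+o(1)}$. Since the finite values of
$I$ are integers, this is the upper bound.

For the \emph{lower bound}, let $G$ be open and $\Pi_{L,u}\in G$. By
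Claim \ref{low}, $\Pi_p$ maps $B_p$ into $G$ for large $p$. Thus
$Q_p(\Pi_p\in G)\ge N^{-\cost(L)-o(1)}$.

To see that $\mathcal K_r$ is compact, take a sequence $(\Pi^i)$ in it.
We may assume that $I(\Pi^i)$ has a constant value $r'\le r$. By Claim
\ref{low} there are $p_1<p_2<\dots$ and
$\lambda^{(p_i)}\in\Gamma_{p_i}^{r'}$ such that the distance between
$\Pi_{p_i}(\lambda^{(p_i)})$ and $\Pi^i$ tends to zero. By Claim
\ref{up}, a subsequence of $(\Pi^i)$ converges to an element of
$\mathcal K_{r'}$. This completes the proof of Theorem \ref{main}.
\qed

\section{Application to the ten symmetry classes}
\label{appl}

\subsection{Reading off the parameters}

Different patterns can produce the same process, so the minimum in
Theorem \ref{main} has to be evaluated. For $n\ge1$ let $\Poi_n$ be the
law of a Poisson process of intensity $1/n$ in which every point is
given multiplicity $n$. Let $\Pi^*=\Pi_{L,0}$ for $L=\R(e_1-e_2)$.

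\begin{prop}\label{values}
In the setting of Theorem \ref{main} the following hold.
\begin{itemize}
\item[(a)] If $n=q^z$ for an integer $z\ge0$, then
$$
I(\Poi_n)=z(1+\alpha)+\gamma\beta\binom z2 .
$$
For all other $n$ one has $I(\Poi_n)=\infty$.
\item[(b)] $I(\Pi^*)=1$ if and only if $\gamma=1$.
\end{itemize}
\end{prop}

\begin{proof}
(a) The pattern $(\R^z,0)$ produces $\Poi_{q^z}$ and has the stated
cost. Conversely, suppose that $\Pi_{L,u}=\Poi_n$, and let
$J=\{j:e_j\in L\}$. Choose $y\in L^\perp\cap\R^\ell$ with $y_j\ne0$ for
all $j\notin J$. The maximizers of $\la y,\cdot\ra$ on $A^\ell$ form a
single cell, in which the coordinates in $J$ are arbitrary and the
others are fixed. The rightmost point of a cluster belonging to this
cell has multiplicity $q^z$, where $z=\#\{j\in J:u_j=0\}$. Almost
surely, different clusters have no point in common. So $n=q^z$. As $L$
contains $z$ unit vectors, $\cost(L)\ge\cost(\R^z)$.

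(b) Since $A=-A$, the line $\R(e_1+e_2)$ also produces $\Pi^*$. For
$\gamma=1$ it has cost $1$, and $\Pi^*$ is not Poisson, so
$I(\Pi^*)=1$. Conversely, let $\Pi^*=\Pi_{L,u}$ with $\cost(L)=1$. Then
$L$ is spanned by one primitive integer vector $\eps$, and $u=0$
because $\Pi^*$ has multiple points. Points of multiplicity $q$ have
intensity $q^{-\|\eps\|_0}$ if all entries of $\eps$ are $0$ or $\pm1$,
and do not occur otherwise. Under $\Pi^*$ their intensity is $q^{-2}$.
So $\eps=\pm e_i\pm e_j$. For $\gamma=2$ this would give
$\cost(L)=1+\beta$.
\end{proof}

\begin{cor}\label{separate}
The rate function $I$ determines $(q,\gamma,\alpha,\beta)$. The
ensembles in the table of Section \ref{fock}, for all values of $\nu$,
therefore have pairwise different rate functions, with one exception:
CI and BDI with $\nu=1$, whose levels have the same law.
\end{cor}

\begin{proof}
The number $q$ is the least $n>1$ with $I(\Poi_n)<\infty$. The values
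$I(\Poi_q)$ and $I(\Poi_{q^2})$ give $\alpha$ and $\gamma\beta$, and
$I(\Pi^*)$ gives $\gamma$. The rest is read off from the table.
\end{proof}

In every class, $I(\Poi_{q^z})$ is the dimension of the space of good
Hamiltonians of rank $z$ in the same series. We now list these values.

\subsection{Wigner--Dyson ensembles A, AI, AII}

Here $I(\Poi_{q^z})$ equals $z^2$, $z(z+1)/2$ and $z(2z-1)$,
respectively. In classes A and AI we have $q=2$, and the processes with
$I=1$ come from a single relation with coefficients $\pm1$ among
$k\ge1$ eigenvalues. A fraction $2^{1-k}$ of the levels then form
pairs. For $u=0$ the spacing distribution is
\begin{equation}\label{pairs}
2^{-k}\delta_0+(1-2^{-k})^2e^{-(1-2^{-k})x}\,dx .
\end{equation}
The case $k=2$ shows the role of the minimum. The coincidence
$\lambda_1\approx\lambda_2$ has cost $1+\beta$, but
$\lambda_1\approx-\lambda_2$ has the same effect on Fock space and has
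cost $1$.

\subsection{Chiral ensembles BDI, AIII, CII}

Here $1+\alpha=\beta(\nu+1)$, so that
$$
I(\Poi_{q^z})=\beta z(z+\nu).
$$
This is the codimension of the matrices of corank $z$ among the real,
complex or quaternionic $p\times(p+\nu)$ matrices. In particular, a
fixed index $\nu$, on which the rate function of \cite[Sec.~4.3]{ES}
does not depend, can be recovered from $I$.

\subsection{BdG ensembles B, D, C, CI, DIII}

The values are as follows.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Class & $q$ & $I(\Poi_{q^z})$\\
\hline
B & 2 & $z(2z+1)$\\
D & 2 & $z(2z-1)$\\
C & 3 & $z(2z+1)$\\
CI & 3 & $z(z+1)$\\
DIII ($d/2$ even) & 3 & $2z(2z-1)$\\
DIII ($d/2$ odd) & 3 & $2z(2z+1)$\\
\hline
\end{tabular}
\end{center}
\medskip

The pairing of levels behind \eqref{pairs} has rate $I=1$ exactly for
$k\ne2$ in class D, and exactly for $k\ge3$ in class B. A doubling of
all levels has rate $1$ in class D and rate $3$ in class B. At the
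level of \cite{ES}, the series B and D can be merged into one, and so
can the two series of DIII. On Fock space the rate function depends on
the parity, and each of these series has an LDP of its own.

\end{document}
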